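# Evolutionary Stability and Gradient Dynamics in Any Smooth Metric: The Exact Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flåm showed that evolutionarily stable points attract the Euclidean projected gradient flow. We determine what becomes of this theorem in an arbitrary Riemannian metric that is smooth and nondegenerate near the equilibrium. The metric and the feasible set fix an order $k$ and, when $k$ is finite, a constant $\kappa>0$. Take the cosine of the angle between the payoff gradient and the direction to an evolutionarily stable point, and divide it by the $k$-th power of the distance. If the lower limit of this ratio exceeds $\kappa$, the point is asymptotically stable. With any smaller constant, even Lyapunov stability fails in some smooth game. When $k$ is infinite, a margin of any finite order suffices, and for analytic metrics no margin is needed. Nonsmooth payoffs and boundary equilibria are admitted.

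*Key words:* evolutionary and asymptotic stability, Riemannian gradient dynamics, noncooperative games, holonomy.

*JEL classification:* C62, C72, C73.

## 1. Introduction

We pursue two aims. The *first* is to extend the main theorem of Flåm (2002), that evolutionarily stable (ES) points attract gradient play, from the Euclidean metric to every smooth one. The *second* is to find exactly how much evolutionary stability such an extension requires.

A metric records how costly it is to adjust in different directions. Such costs usually vary with the state, and a player's speed of adjustment may well depend on what his rivals do. A stability theorem ought to allow for this.

Earlier work does so in two ways. One line restricts the metric. Mertikopoulos and Sandholm (2018, Theorem 7.4) prove that ES states of population games are asymptotically stable when the metric is the Hessian of a convex potential. Mertikopoulos and Zhou (2019) obtain related results for regularized learning in continuous games.

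The other line admits all metrics but relies on nondegeneracy of the equilibrium. Hofbauer and Sigmund (1990, 1998) treat interior equilibria by freezing the metric there, and Hopkins (1999) linearizes. Sandholm (2010) treats regular ES states under other dynamics. Flåm's definition, however, permits kinks and arbitrarily weak stability. So we ask: *given a metric, how weak may evolutionary stability be before attraction is lost?*

Theorem 1 gives the exact threshold, in order and in constant, for every metric that is smooth and nondegenerate near the equilibrium. For such metrics, the Hessian results and the results on nondegenerate interior equilibria become the two ends of one scale. The threshold is exact for the class of all games, and a particular game may be stable below it. We do not decide the case of equality. Nor do we treat metrics that blow up at the equilibrium, as the Shahshahani metric does on the boundary of the simplex.

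Section 2 defines the margin of an ES point and computes the invariants of a metric. Section 3 proves the stability theorem and a version in discrete time. Section 4 gives examples.

## 2. Evolutionary Stability, Margins and Metrics

Let $X$ be a closed convex set with nonempty interior in a Euclidean space $\mathbb E$ of dimension $n$ (pass to the affine hull if necessary). Let $\pi:X\times X\to\mathbb R$ be continuous. Write $\Gamma(x):=\partial\pi(\cdot,x)(x)$ for the set of generalized gradients in the first variable.

**Definition 1.** (Evolutionary stability; Flåm 2002) *A point $\bar x\in X$ is **ES** if, for all $x\in X\setminus\{\bar x\}$ near $\bar x$ and all $g\in\Gamma(x)$,*
$$\langle g,\bar x-x\rangle\ \ge\ \delta(x):=\pi(\bar x,x)-\pi(x,x)\ >\ 0. \tag{1}$$
*It is **globally ES** if this holds on all of $X\setminus\{\bar x\}$.*

A game with payoffs $\pi_i$ gives $\pi(y,x)=\sum_i\{\pi_i(y_i,x_{-i})-\pi_i(x)\}$. A continuous field $v$, such as the payoff field of a population game, gives $\pi(y,x)=\langle y-x,v(x)\rangle$ and $\Gamma=\{v\}$.

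A *metric* is a $C^\infty$ field $G$ of symmetric positive definite operators on an open neighborhood of $\bar x$ in $\mathbb E$. We translate, and take $\langle G(\bar x)\cdot,\cdot\rangle$ as the inner product, so that
$$\bar x=0,\qquad G(0)=I .$$
All lengths and gradients refer to this inner product. The change affects neither (1) nor the dynamics below.

**Definition 2.** (Margin) *For an integer $j\ge1$, the **margin of order $j$** of the ES point is*
$$M_j:=\liminf_{X\ni x\to0}\ \inf_{g\in\Gamma(x)}\frac{\langle g,-x\rangle}{|g|\,|x|^{j+1}}\in[0,\infty].$$

The metric will enter through the 1-form $\omega_x(z):=\langle G(x)x,z\rangle$. Write $x=r\sigma$, with $\sigma$ in the unit sphere $S$. Then
$$\omega=A\,(dr-\eta),\qquad A=r\langle G(r\sigma)\sigma,\sigma\rangle,\qquad \eta(\xi)=-\,r\,\frac{\langle G(r\sigma)\sigma,\xi\rangle}{\langle G(r\sigma)\sigma,\sigma\rangle}\quad(\xi\perp\sigma). \tag{2}$$
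Here $\eta$ is a 1-form on $S$ that depends smoothly on $r$ and is $O(r^2)$.

Let $Tx$ denote the tangent cone of $X$ at $x$. Put $\Sigma:=S\cap T\bar x$, and let $\Sigma^\circ$ be its interior in $S$. Paths are piecewise $C^1$, and a *loop* is a closed path in $\Sigma^\circ$.

The *lift* of a path $\sigma(t)$ is the curve $r(t)\sigma(t)$ with $\dot r=\eta(\dot\sigma)$. It moves $G$-orthogonally to the rays from $\bar x$. For paths of bounded length, lifts exist uniformly for small initial radius. If the lift of a loop $\sigma$ starts at radius $r$, let $H_\sigma(r)$ be its final radius. This *holonomy* is smooth, and $H_\sigma(r)=r+O(r^2)$.

**Definition 3.** (Order and critical constant) *The **order** $k\in\{1,2,\dots,\infty\}$ of $G$ at $\bar x$ is the supremum of the integers $j$ such that $H_\sigma(r)=r+O(r^{j+1})$ for every loop. For finite $j\le k$ write*
$$H_\sigma(r)=r+b_j(\sigma)\,r^{j+1}+O(r^{j+2}),\qquad \kappa_j:=\sup_\sigma\frac{b_j(\sigma)}{\operatorname{length}\sigma},$$
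*the supremum being over nonconstant loops. If $k<\infty$, put $\kappa:=\kappa_k$. We call $G$ **integrable at $\bar x$** if, for some $r_0>0$, $H_\sigma(r)=r$ for all $r\le r_0$ and all loops of length at most $8$.*

Reversing a loop changes the sign of $b_j$. Hence $\kappa_j=0$ for $j<k$, while $\kappa>0$. If $n=1$, then $\eta=0$, and we regard $G$ as integrable and of infinite order. For the rest of this section $n\ge2$.

A *radial coordinate* is a smooth function $\rho(r,\sigma)=r+O(r^2)$ on some $[0,r_0)\times S$. In the coordinates $(\rho,\sigma)$ we again have
$$\omega=A\,(d\rho-\eta),\qquad A=r\,(1+O(r)),\qquad \eta=O(\rho^2), \tag{3}$$
with a new factor $A$ and a new form $\eta$ on $S$. Lifts satisfy $\dot\rho=\eta(\dot\sigma)$.

Fix $o\in\Sigma^\circ$. If $\Sigma\ne S$, convexity gives $-o\notin\Sigma$, and the shortest geodesic from $o$ to any point of $\Sigma^\circ$ stays in $\Sigma^\circ$.

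**Proposition 1.** (A nearly optimal radial coordinate) *Let $j\le k$ be finite and $\varepsilon>0$. Then $\kappa_j<\infty$, and there are a radial coordinate $\rho$ and a smooth 1-form $\beta$ on $S$ such that*
$$\eta=\rho^{j+1}\beta+O(\rho^{j+2})\ \text{ over }\Sigma,\qquad b_j(\sigma)=\oint_\sigma\beta\ \text{ for every loop}, \tag{4}$$
*and $|\beta|\le\kappa_j+\varepsilon$ on $\Sigma$.*

**Proof.** Suppose the first relation in (4) holds. One lap then changes $\rho$ by $\rho^{j+1}\oint\beta+O(\rho^{j+2})$. Since $\rho=r+O(r^2)$ over the base point, the second relation follows, and $\kappa_j\le\max|\beta|$. Moreover, for smooth $\varphi$ on $S$, the substitution
$$\tilde\rho=\rho-\rho^{j+1}\varphi(\sigma) \tag{5}$$
preserves (4), with $\beta$ replaced by $\beta-d\varphi$.

For $j=1$, (4) holds with $\rho=r$. Suppose it holds for some $j<k$. Then $\beta$ integrates to zero over every loop, so $\beta=d\varphi$ on $\Sigma$ for a smooth $\varphi$ on $S$. (If $\Sigma\neq S$, integrate $\beta$ along geodesics from $o$ and cut off near $-o$.) Now (5) gives (4) for $j+1$. By induction, (4) can be achieved for every finite $j\le k$.

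It remains to find $\varphi$ with $|\beta-d\varphi|\le\kappa_j+\varepsilon$ on $\Sigma$. For $y\in\Sigma^\circ$ let
$$\psi(y):=\sup_c\Big\{\int_c\beta-\kappa_j\operatorname{length}c\Big\},$$
where $c$ ranges over the paths in $\Sigma^\circ$ from $o$ to $y$. Closing each path by one fixed return path shows that $\psi$ is finite. Concatenation, in both directions, gives
$$\Big|\psi(y')-\psi(y)-\int_c\beta\Big|\le\kappa_j\operatorname{length}c \tag{6}$$
for every path $c$ in $\Sigma^\circ$ from $y$ to $y'$.

For small $t>0$, the map $F(y)=(y+to)/|y+to|$ is $C^1$-close to the identity and sends $\Sigma$ into $\Sigma^\circ$. Put
$$\varphi(y):=\int\psi(QF(y))\,\chi(Q)\,dQ,$$
where $\chi$ is a smooth probability density on the rotation group, supported close to the identity. Then $\varphi$ is smooth near $\Sigma$. By (6), $d\varphi$ differs from the average of the forms $(QF)^*\beta$ by at most $\kappa_j\operatorname{Lip}F$. That average tends uniformly to $\beta$ as $t$ and the support of $\chi$ shrink. Extend $\varphi$ to $S$ by a cutoff and apply (5). □

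The last step is a familiar duality between cycles and potentials; compare Sullivan (1976) and Contreras et al. (1998).

**Proposition 2.** (Integrable metrics) *If $G$ is integrable at $\bar x$, some radial coordinate has $\eta=0$ over $\Sigma$. Integrability holds in each of the following cases:*

*(i) $\mu G=\nabla^2h$ near $\bar x$ for some smooth $h$ and $\mu>0$;*

*(ii) $G$ is real-analytic near $\bar x$ and $k=\infty$;*

*(iii) $n=2$ and $\bar x$ is a boundary point of $X$.*

**Proof.** Let $\rho(r,\sigma)$ be the final radius of the lift, started at radius $r$, of a shortest geodesic from $\sigma$ to $o$. This function equals $r+O(r^2)$ and is smooth for $\sigma\ne-o$.

By integrability, any other path in $\Sigma^\circ$ from $\sigma$ to $o$ of length at most $4$ gives the same value. Hence $\rho$ is constant along lifts of short paths in $\Sigma^\circ$, and it is also smooth at $-o$ when $\Sigma=S$. When $\Sigma\ne S$, cut off $\rho-r$ near $-o$. In this coordinate $\eta$ vanishes over $\Sigma^\circ$, and by continuity over $\Sigma$.

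In case (i), the function $h(0)-h(x)+\langle\nabla h(x),x\rangle$ has differential $\mu\omega$. It is constant along lifts and strictly increasing along rays, so lifted loops close.

In case (ii), the maps $H_\sigma$ for loops of length at most $8$ are analytic on one common interval around $0$. Each has the Taylor series of the identity.

In case (iii), $\Sigma^\circ$ is an arc. Each lift stays on the graph of one solution of a scalar differential equation for $r$ as a function of the angle. So lifted loops close. □

Case (ii) is a form of the classical center theorems of Poincaré and Lyapunov and of Reeb (1952). In the plane, the numbers $b_j$ are the classical focal values.

We next compute $k$ and $\kappa$. Put
$$D(y,z,w):=\langle(\partial_yG)(0)z,w\rangle,\qquad C(y,z,w):=D(y,z,w)-D(z,y,w).$$

**Proposition 3.** (Computing the threshold)

*(a) Let $n\ge3$. Then $k+1$ is the order of vanishing of $\omega\wedge d\omega$ at $0$. If $k<\infty$ and $\Omega$ is the leading homogeneous term of that form, then*
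$$\kappa=\sup_\Delta\frac{\big|\int_\Delta\Omega_y(y,\cdot,\cdot)\big|}{\operatorname{length}\partial\Delta},$$
*where $\Delta$ ranges over parametrized Lipschitz discs in $\Sigma^\circ$ bounded by nonconstant loops. If $G$ is polynomial of degree $d$, then $k\le2d$ or $k=\infty$.*

*(b) Let $n\ge3$, let $\bar x$ be interior, and let $\tau$ be the maximum of $C$ over orthonormal triples. Then*
$$\frac{\tau}{4}\le\kappa_1\le\frac{2(n-2)}{3(n-1)}\,\tau .$$
*In particular, $k=1$ iff $\tau>0$.*

*(c) Let $n=2$ and let $\bar x$ be interior. Put $\theta_i=\sum_lG_{il}\,dx_l$, and let $\alpha$ be the unique 1-form with $d\theta_i=\alpha\wedge\theta_i$ for $i=1,2$. Then $k\ge2$ and $\kappa_2=|d\alpha(0)|/8$.*

**Proof.** (a) By (3), $\omega\wedge d\omega=-A^2(d\rho-\eta)\wedge d\eta$. Insert (4) for a finite $j\le k$, and note that each spherical differential has Cartesian size $O(1/r)$. Over $\Sigma^\circ$ we get
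$$\omega\wedge d\omega=-r^{j+3}\,dr\wedge d\beta+O(r^{j+2}).$$
The error is measured in Cartesian components, and in those components the first term is homogeneous of degree $j+1$.

A polynomial that vanishes on an open cone is zero. So all Taylor terms of degree at most $j$ vanish, and the term of degree $j+1$ vanishes iff $d\beta=0$ on $\Sigma^\circ$. Since $\Sigma^\circ$ is simply connected, this happens iff $j<k$. For $j=k$, Stokes' theorem and (4) give the formula for $\kappa$. Finally, if $G$ has degree $d$, then $\omega\wedge d\omega$ has degree at most $2d+1$.

(b) With $\rho=r$ we have $\beta_y=-D(y,y,\cdot)$. As a form on $\mathbb E$, this has differential $-C(\cdot,\cdot,y)$. Let $e_1,e_2,e_3$ be an orthonormal triple that attains $\tau$. The circle $(e_1\cos t+e_2\sin t+e_3)/\sqrt2$ has length $\sqrt2\,\pi$. Stokes' theorem on its flat disc gives $|\oint\beta|=\pi\tau/(2\sqrt2)$. This proves the lower bound.

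For the upper bound, put $P(y)=D(y,y,y)/3$. Then $-(\beta+dP)_y(z)=C(y,z,y)/3$. For a unit vector $z$, consider the quadratic form $y\mapsto C(y,z,y)$ on $z^\perp$. In every orthonormal basis its off-diagonal entries are at most $\tau$ in absolute value. Hence its eigenvalues differ by at most $2\tau$. Their mean is
$$\lambda(z)=\frac1{n-1}\sum_iC(e_i,z,e_i),$$
where $(e_i)$ is an orthonormal basis of $\mathbb E$. This is linear in $z$, so $\lambda$ is an exact form. For orthonormal $y,z$ we obtain $|C(y,z,y)-\lambda(z)|\le2\tau(n-2)/(n-1)$. Exact forms do not affect loop integrals, so the bound follows.

(c) A half turn changes the sign of $\beta=-D(y,y,\cdot)$. Hence $\oint\beta=0$ and $k\ge2$. Write $H(s)=s+bs^3+O(s^4)$ for one counterclockwise lap. Holonomy on a circle depends only on the winding number, so $\kappa_2=|b|/2\pi$.

Symmetry of $G$ gives $d\omega=\alpha\wedge\omega$. Use as coordinates the angle $\phi\in[0,2\pi]$ and the initial radius $s$ of the lift. Then $\omega=m\,ds$ with $m=A\,\partial r/\partial s$, and $\partial_\phi\log m=\alpha(\partial_\phi)$. Integration along a lap gives
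$$4bs^2+O(s^3)=\log\frac{A(H(s),0)\,H'(s)}{A(s,0)}=\int\alpha=\pi s^2\,d\alpha(0)+O(s^3).$$
The last equality is Stokes' theorem, after closing the lap by a segment of length $O(s^3)$. Hence $|b|=\pi|d\alpha(0)|/4$. □

## 3. Gradient Dynamics in a General Metric

Players now balance marginal gains against the cost of motion:
$$\dot x\in\{z(x,g):g\in\Gamma(x)\},\qquad z(x,g):=\arg\max_{z\in Tx}\Big\{\langle g,z\rangle-\tfrac12\langle G(x)z,z\rangle\Big\}. \tag{7}$$
For $G=I$ this is Flåm's projected gradient flow. At interior points $z=G(x)^{-1}g$.

Solutions are absolutely continuous curves in $X$ that satisfy (7) almost everywhere. We do not assume uniqueness. *Asymptotic stability* means that all solutions starting close enough to $\bar x$ stay close, and that those defined on $[0,\infty)$ converge to $\bar x$.

**Theorem 1.** (The exact margin for asymptotic stability) *Let $G$ be a metric near $\bar x\in X$, of order $k$.*

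*(a) If $\bar x$ is ES and $M_j>\kappa_j$ for some finite $j\le k$, then $\bar x$ is asymptotically stable under* (7).

*(b) If $\bar x$ is ES and $G$ is integrable at $\bar x$, the same conclusion holds with no condition on the margin.*

*(c) If $k<\infty$ and $0\le c<\kappa$, there is a $C^\infty$ field for which $\bar x$ is globally ES with $M_k>c$, but is not Lyapunov stable under* (7).

*Thus, for finite $k$ and $c\ge0$, the condition $M_k>c$ guarantees asymptotic stability in all games iff $c\ge\kappa$. For analytic $G$, evolutionary stability alone guarantees it iff $k=\infty$.*

**Proof.** (a), (b). Let $g\in\Gamma(x)$, $z=z(x,g)$ and $r=|x|>0$. Optimality gives $\langle g-Gz,z\rangle=0$, and $\langle g-Gz,y\rangle\le0$ for all $y\in Tx$. Since $-x\in Tx$,
$$\omega_x(z)\le\langle g,x\rangle,\qquad |z|\le(1+O(r))\,|g|. \tag{8}$$

In case (a), choose finite numbers with $\kappa_j+\varepsilon<c_1<c_2<M_j$, and take $\rho$ from Proposition 1. The direction $\sigma=x/r$ lies in $\Sigma$, and $|d\sigma(z)|\le|z|/r$. For small $r$, (4) and (8) therefore give
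$$|\eta(d\sigma(z))|\le c_1r^j|g|\le\frac{c_1}{c_2}\,\frac{\langle g,-x\rangle}{r}.$$
In case (b), take $\rho$ from Proposition 2 (or $\rho=r$ if $n=1$), so that this term vanishes.

By (3), $d\rho(z)=\omega_x(z)/A+\eta(d\sigma(z))$. In both cases we obtain $\theta,\rho_0>0$ such that
$$d\rho(z)\le-\theta\,\frac{\langle g,-x\rangle}{r}\le-\theta\,\frac{\delta(x)}{r}\qquad\text{for }x\in X,\ 0<\rho(x)\le\rho_0. \tag{9}$$

Hence $\rho$ never increases along a solution that starts in $\{\rho<\rho_0\}$. Since $\rho\sim r$, this proves Lyapunov stability. If $\rho(x(t))$ had a positive limit, the solution would stay in a compact set on which the continuous function $\delta/r$ has a positive minimum. Then (9) would drive $\rho$ below zero. So $x(t)\to0$.

(c) Take $\rho$ and $\beta$ as in (4) with $j=k$, and fix $c'\in(c,\kappa)$. Some loop satisfies
$$\oint\beta>c'\cdot\operatorname{length}. \tag{10}$$
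We may take this loop smooth, regular and simple. For $n=2$ we have $\Sigma=S$, by Proposition 2(iii), and the suitably oriented circle will do. For $n\ge3$, approximate the loop by a geodesic polygon in general position and cut it at its crossings into simple polygons. One of these satisfies (10), and rounding its corners preserves the strict inequality.

Let $Y$ be a smooth vector field on $S$, with $|Y|\le1$, that equals the unit tangent along the loop. On a small punctured ball define a vector field $Z$ by
$$\dot\sigma=Y(\sigma),\qquad \dot\rho=\eta(Y)-c'\rho^{k+1}. \tag{11}$$
In Cartesian coordinates $Z=rY+O(r^2)$, and (3) gives $\omega(Z)=-c'A\rho^{k+1}$. So the field $v_0:=GZ$ satisfies
$$\langle v_0(x),-x\rangle=(c'+o(1))\,r^{k+2},\qquad |v_0(x)|\le(1+o(1))\,r. \tag{12}$$
Thus $0$ is ES for $v_0$, with $M_k\ge c'$.

Start (11) at a point over the loop. The direction $\sigma(t)$ then runs around the loop periodically. By (4), each lap changes $\rho$ by
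$$\Big(\oint\beta-c'\cdot\operatorname{length}\Big)\rho^{k+1}+O(\rho^{k+2}).$$
By (10), there are $b,\rho_1>0$ such that every lap starting at $\rho\le\rho_1$ adds at least $b\rho^{k+1}$. So the orbit reaches the level $\rho_1$, however close to $0$ it starts.

The loop is a compact subset of $\Sigma^\circ$. If $\rho_1$ is small, convexity therefore puts this part of the orbit in the interior of $X$. There, (7) for the field $v_0$ reads $\dot x=Z$. Hence $0$ is not Lyapunov stable.

Finally, $v_0$ is a smooth function of $(r,\sigma)$, so its Cartesian derivatives grow at most polynomially in $1/r$. The field $e^{-1/r^2}v_0$ is therefore $C^\infty$ at $0$. It has the same orbits and the same margin as $v_0$. Joining it to the field $-x$ by a cutoff, outside the region just used, makes $0$ globally ES.

The last two assertions follow from (a)–(c) and Proposition 2(ii). □

Flåm's theorem is the case $G=I$ of part (b). Through Proposition 2(i), the same part recovers the result of Mertikopoulos and Sandholm wherever their metric is smooth. The Lyapunov function of Hofbauer and Sigmund corresponds to the uncorrected choice $\rho=r$. It works at an interior ES state of a matrix game, where $M_1=\infty$. Part (c) shows that some such proviso is necessary once payoffs are nonlinear.

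The orbit in (c) is akin to the Ville cycles of demand theory; see Hurwicz and Richter (1979). Circulation also obstructs regret bounds in Soleymani, Farina and Jaillet (2026). To our knowledge, the threshold $(k,\kappa)$ and its sharpness are new.

The margin can often be checked from Flåm's payoff gap $\delta$.

**Corollary.** (Stability from the payoff gap) *Let $\bar x$ be ES. Suppose that, near $\bar x$, $\delta(x)\ge\gamma|x|^q$ and $|g|\le\ell|x|^\nu$ for all $g\in\Gamma(x)$, where $\gamma,\ell>0$ and $\nu\ge0$. If $q<k+1+\nu$, then $\bar x$ is asymptotically stable. Nearby solutions converge exponentially if $q=2$, and are $O(t^{-1/(q-2)})$ if $q>2$. For finite $k$ and $\nu>0$, stability can fail when $q=k+1+\nu$.*

**Proof.** Choose a finite $j\le k$ with $q<j+1+\nu$. Then $M_j=\infty$, so Theorem 1(a) applies. By (9), $\dot\rho\le-\theta'\rho^{q-1}$ for some $\theta'>0$, which gives the rates. For the last claim, use the field $r^{\nu-1}v_0$ and (12). □

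For a Lipschitz field vanishing at $\bar x$, every gap of order $q<3$ therefore suffices in every metric. In the plane every $q<4$ suffices.

At a boundary equilibrium the gradient need not vanish. On a polyhedron its normal part can be disregarded, by a version of the face identification of Burke and Moré (1994).

**Proposition 4.** (Reduction to a face) *Let $X$ be a polyhedron, let $\Gamma=\{v\}$ with $v$ continuous, and let $\bar x=0$ be ES. Put $F:=\{x\in X:\langle v(0),x\rangle=0\}$. If $\bar x$ is asymptotically stable for the flow* (7) *on $F$, with $v$ and $G$ restricted to the span of $F$, then it is so on $X$.*

**Proof.** Passing to the limit in (1) along rays shows that $f(x):=-\langle v(0),x\rangle\ge0$ on $X$. For $x\notin F$, the cone $Tx$ contains $-x$, and $\langle v(0),-x\rangle>0$. There are only finitely many tangent cones. So there is $c>0$ such that each $Tx$ with $x\notin F$ contains a unit vector $e$ with $\langle v(0),e\rangle\ge2c$.

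For such $x$ near $0$, the velocity $z$ satisfies $\langle Gz,e\rangle\ge\langle v(x),e\rangle\ge c$. Thus $|z|$ is bounded away from zero, and so is
$$\langle v(0),z\rangle=\langle Gz,z\rangle+\langle v(0)-v(x),z\rangle>0 .$$
Hence $f$ decreases at a uniform rate off $F$. Speeds are bounded, so a solution starting near $0$ reaches $F$ within time and distance $O(|x(0)|)$. It cannot leave $F$ while it remains near $0$.

On $F$, its velocity lies almost everywhere in $Tx\cap v(0)^\perp$, which is the tangent cone of $F$. It therefore also solves the maximization in (7) over that smaller cone. □

In that setting the margin need only be checked on $F$, against the order and constant of the restricted metric.

We close the section with discrete time. Given $g^m\in\Gamma(x^m)$ and step sizes $s_m>0$, let
$$x^{m+1}=\arg\max_{y\in X}\Big\{s_m\langle g^m,y-x^m\rangle-\tfrac12\langle G(x^m)(y-x^m),y-x^m\rangle\Big\}. \tag{13}$$
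For $G=I$ this is Flåm's process. Unlike his second theorem, ours does not require the gradient to be unique or continuous.

**Theorem 2.** (Convergence in discrete time) *Assume the hypotheses of Theorem 1(a) or 1(b), and let $\Gamma$ be bounded near $\bar x$. Suppose $s_m\to0$ and $\sum s_m=\infty$. Then $\bar x$ has a neighborhood $W$ such that every sequence that obeys* (13) *while in $W$, and visits $W$ infinitely often, converges to $\bar x$.*

**Proof.** Take $\rho$ and $\rho_0$ as in (9), with $\rho_0$ small, and let $W=\{x\in X:\rho(x)\le\rho_0/2\}$. Drop the index $m$ and write the step as $sz$. Optimality in (13) means
$$\langle Gz-g,\,y-x-sz\rangle\ge0\qquad\text{for all }y\in X.$$
The choice $y=x$ gives the second inequality in (8). The choice $y=0$ gives the first, up to an error $O(s)$.

Fix $\varepsilon\in(0,\rho_0/4)$. The derivation of (9), together with Taylor's formula, shows that
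$$\rho(x+sz)-\rho(x)\le-s\theta\,\delta(x)/|x|+O_\varepsilon(s^2)\le-c_\varepsilon s$$
for some $c_\varepsilon>0$, whenever $x\in W$, $\rho(x)\ge\varepsilon$ and $s$ is small. A small step from $\{\rho\le\varepsilon\}$ ends in $\{\rho\le2\varepsilon\}$.

So after a sufficiently late visit the sequence remains in $W$. Since $\sum s_m=\infty$, it then enters $\{\rho\le\varepsilon\}$, and it stays in $\{\rho\le2\varepsilon\}$ afterwards. As $\varepsilon$ is arbitrary, $x^m\to0$. □

The last paragraph is a standard argument from stochastic approximation; compare Benaïm, Hofbauer and Sorin (2005).

## 4. Examples

The first two examples are games. The last two concern metrics.

**Example 1.** (*A concave game that attains the threshold*) Two players choose real numbers and receive
$$\pi_1=-x_1x_2-\tfrac c4|x|^4,\qquad \pi_2=x_1x_2-\tfrac c4|x|^4,\qquad c>0.$$
Each payoff is strictly concave in the player's own variable. We have $\delta(x)=\frac c4(2|x|^4-x_1^4-x_2^4)$, so the origin is globally ES. The gradient field is $v=(-x_2,x_1)-c|x|^2x$, and $M_2=c$.

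Let the second player's speed depend on the state:
$$\dot x_1=v_1,\qquad \dot x_2=e^{x_1x_2}v_2 .$$
Then $G=\operatorname{diag}(1,e^{-x_1x_2})$ and $\alpha=-x_2\,dx_1$. Proposition 3(c) gives $k=2$ and $\kappa=1/8$, so the origin is asymptotically stable for $c>1/8$.

On the other hand, $L=\frac12|x|^2+\frac18x_1x_2(x_1^2-x_2^2)$ satisfies
$$\dot L=\big(\tfrac18-c\big)|x|^4+O(|x|^6).$$
For $c<1/8$ this globally ES equilibrium therefore repels all nearby trajectories.

**Example 2.** (*Bilinear interaction with flat costs*) Let
$$\pi_i=\Big\langle x_i,\sum_{l\ne i}B_{il}x_l\Big\rangle-|x_i|^q,\qquad B_{il}=-B_{li}^{\top},\qquad q>2.$$
The origin is ES, with $\delta=\sum_i|x_i|^q$ and gradients of size $O(|x|)$. The linearization has only imaginary eigenvalues and decides nothing. By the Corollary, the origin is asymptotically stable whenever $q<k+2$. This covers every metric when $q<3$, and every metric for two scalar players when $q<4$.

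**Example 3.** (*Every order occurs*) On $\mathbb R^3$, for an integer $k\ge1$, take the metric
$$dx_1^2+dx_2^2+\big(dx_3+x_3^{k-1}(x_1dx_2-x_2dx_1)\big)^2 .$$
Here $\omega=r\,dr+x_3^k(x_1dx_2-x_2dx_1)$. So (4) holds with $\rho=r$ and $\beta=-\sigma_3^k(\sigma_1d\sigma_2-\sigma_2d\sigma_1)$.

At angle $t$ from the vertical axis, $|\beta|=|\cos t|^k\sin t$, and this value is attained in the direction of the parallel. If the origin is interior, the order is therefore $k$, and
$$\kappa=\sqrt{k^k/(k+1)^{k+1}} .$$
Constraints can lower the threshold. On the cone $X=\{x_3\ge|x|\cos t\}$, with $0<\tan t\le k^{-1/2}$, the same computation gives $\kappa=\cos^kt\,\sin t$.

**Example 4.** (*No margin and no potential*) On $\mathbb R^3$ take the metric $|dx|^2+(x_1dx_2-x_2dx_1)^2$. Then $\omega=r\,dr$. By Theorem 1(b), the origin is asymptotically stable in every game for which it is ES.

Yet no positive multiple of this metric is a Hessian near $0$. If $\mu G=\nabla^2h$, then $G_{13}=G_{23}=0$ makes $h$ the sum of a function of $(x_1,x_2)$ and a function of $x_3$. The entries $G_{33}$ and $G_{11}$ then force $\mu$ to be constant. But $\partial_1G_{22}=2x_1$, whereas $\partial_2G_{12}=-x_1$.
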